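# The Effective Sample Size of Decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled causal discovery reweights a sample until the non-target variables are independent, and measures what remains of the data by Kish's effective sample size (ESS). We ask how large this ESS can be when the weights are chosen optimally. For $p$ Gaussian variables with a well-conditioned precision matrix and growing total dependence, we find the exact asymptotic maximum over all sample weights that make the weighted covariance diagonal. The maximum is discontinuous in the sample size. It is $o(p^2)$ below an explicit threshold, jumps to $p^2/4$ there, and then follows a universal curve. For linear causal models the threshold is governed by a product of signal-to-noise factors over the whole graph, and it is exponential in $p$ even for a chain. We also compute the best ESS fraction of a population weight that achieves mutual independence, which is smaller by a further exponential factor.

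## 1 Introduction

Guan, Wu and Kuang (2026) identify the Markov boundary (MB) of a target by reweighting the data so that all other variables become independent. Their method, Decoupled Causal Discovery (DCD), learns one weight per observation. It uses the effective sample size (Kish, 1965) both to stop the optimization and to set the degrees of freedom of the final correlation test. Under strict positivity, suitable population weights always exist. On finite samples, the authors report difficulties with high dimension and low noise, and they propose better weight learning as future work.

We ask what the best possible learner could achieve: *given $n$ observations, what is the largest ESS of a weight vector that removes all correlations?* The feasible set is nonconvex, because the weighted means are free. The weights may also adapt to the sample in any way, so bounds for a fixed density ratio do not apply.

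Our contributions are the following.

- We determine the optimal ESS for Gaussian data, including its leading constant, and show that it jumps at an explicit sample size (Theorem 1).
- We bound the ESS under approximate decorrelation (Proposition 1), and compute the optimal population ESS under mutual independence (Proposition 2).
- We express the cost through the parameters of a linear causal model (Proposition 3). This shows that dimension and low noise obstruct decorrelation for every optimizer.

## 2 Related Work

Decorrelating sample weights come from stable learning (Kuang et al., 2020; Shen et al., 2020). Xu et al. (2022) bound the resulting regression error, assuming an accurate estimate of a population weight. Minimum-variance balancing weights are due to Zubizarreta (2015), and Zhao and Percival (2017) prove that balancing weights exist for large samples in fixed dimension. For a prescribed density ratio, Chatterjee and Diaconis (2018) show that the logarithm of the required sample size is approximately a Kullback–Leibler divergence.

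If the weighted mean is fixed, decorrelation is feasible exactly when a given point lies in a random convex hull. Hayakawa, Lyons and Oberhauser (2023) prove that the median number of samples needed to capture a point of Tukey depth $\alpha$ in dimension $D$ lies between $1/(2\alpha)$ and $(3D+1)/\alpha$; see also Pafis (2026). In our problem this leaves a gap of order $p^2$, and it addresses neither free means nor the optimal ESS.

Exact constants for random convex programs are known for Gaussian constraint vectors (Gardner, 1988; Thrampoulidis et al., 2015; Candès and Sur, 2020). For quadratic features, they were recently obtained in ellipsoid fitting (Bandeira and Maillard, 2025; Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). Those works take $n\asymp p^2$. Here $n$ can be exponential in $p$, and the useful observations lie in a large-deviation tail.

Our proof uses the leave-one-out method (El Karoui et al., 2013). Like Koehler and Sohn, we regularize with a log-determinant. In our setting this penalty is also the log-Laplace transform of the features, which makes the tail computable. Proposition 2 is an application of the reverse Hölder inequality of Chen, Dafnis and Paouris (2015). Wang and Hu (2026) prove Gaussian optimality in a related problem with Rényi order below one.

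## 3 The Cost of Decoupling

We treat exact decorrelation in Section 3.1, weaker and stronger requirements in Section 3.2, and causal models in Section 3.3. All proofs are in Appendix A.

Let the $p$ non-target variables have law $P=N(0,K^{-1})$, and let $x_1,\dots,x_n$ be independent observations of them. Rescaling a variable does not affect decorrelation, so we normalize $K_{ii}=1$. The partial correlations are then $-K_{ij}$. Define

$$\Lambda=-\tfrac12\log\det K,\qquad V=\sum_{i<j}K_{ij}^2 .$$

Here $\Lambda$ is the usual mean-field gap, the least value of $\mathrm{KL}(Q\|P)$ over product laws $Q$.

### 3.1 Optimal Decorrelation of a Sample

**Definition 1 (Decorrelating Weights and Optimal ESS).** For a probability vector $w\in\mathbb R^n$, let

$$m_w=\sum_k w_kx_k,\qquad \mathrm{Cov}_w=\sum_k w_k(x_k-m_w)(x_k-m_w)^\top,\qquad \mathrm{ESS}(w)=\frac1{\sum_k w_k^2}.$$

We call $w$ *decorrelating* if $\mathrm{Cov}_w$ is diagonal. We write $\mathrm{ESS}^*_n$ for the largest ESS of a decorrelating $w$.

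These weights are the zeros of the objective of Kuang et al. (2020), which is DCD's pairwise Hilbert–Schmidt independence (HSIC) loss with a linear kernel.

Decorrelation is also exactly what centers DCD's Pearson test. Suppose the target satisfies $\mathbb E[X_t\mid \mathbf X_{-t}]=\beta^\top \mathbf X_{-t}$. Given the non-target data, its weighted covariance with $X_i$ has mean $(\mathrm{Cov}_w\beta)_i$. This vanishes for all $i$ and all $\beta$ with $\beta_i=0$ if and only if $w$ is decorrelating.

**Assumption 1 (Bounded Spectrum, Growing Dependence).** As $p\to\infty$, we have $k_0I\preceq K\preceq k_0^{-1}I$ for a fixed $k_0>0$, and $V\to\infty$.

Under this assumption $\Lambda\asymp V=O(p)$. Neither sparsity nor a growth rate for $V$ is required.

**Theorem 1 (Optimal ESS).** *Under Assumption 1, let*

$$n_\star=\frac{p^2}{2e}\,\sqrt{2\pi V}\;e^{\Lambda},$$

*and suppose $n/n_\star\to r\in(0,\infty)$ with $r\neq1$. Then, in probability,*

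$$\frac{\mathrm{ESS}^*_n}{p^2}\;\longrightarrow\;\begin{cases}0,& r<1,\\[2pt] \dfrac1{4y},& r>1,\end{cases}$$

*where $y$ is the unique solution of $e^{y-1}=ry$ in $(0,1)$. For $r>1$, the limit is attained by weights with $m_w=0$ that solve a convex quadratic program.*

**Remark 1.** As $r\downarrow1$ we have $y\uparrow1$, so the optimal ESS jumps from $o(p^2)$ to $p^2/4$. Reaching an ESS of $0.01p^2$ therefore takes asymptotically as many observations as reaching $0.25p^2$. For a target ESS $M\ge p^2/4$ of order $p^2$, the required sample size is

$$n\sim 2M\exp\Big(\frac{p^2}{4M}-2\Big)\sqrt{2\pi V}\,e^\Lambda .$$

**Remark 2.** Guan et al. drop the mean constraint imposed by Xu et al. (2022). Theorem 1 shows that this freedom gains nothing to leading order.

The proof has two parts. For a fixed mean, the optimal ESS is the value of a squared-hinge problem, which we evaluate by adding one observation at a time. We then show that this problem has near-minimizers of small operator norm. Restricting to them gives enough concentration to treat all weighted means simultaneously.

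### 3.2 Approximate Decorrelation and Mutual Independence

In practice the weights are stopped early and some correlation remains. The next bound allows this and needs no spectral assumption.

**Proposition 1 (Approximate Decorrelation).** *Let $q\ge2$ be an integer and $\delta\ge0$. Suppose*

$$\log n\le\Big(1-\frac2q\Big)\Lambda-\delta-\frac{p\log q}{2q}.$$

*Then, with probability at least $1-1/q!$, every $w$ with $\sum_{i<j}|K_{ij}(\mathrm{Cov}_w)_{ij}|\le\delta$ has $\mathrm{ESS}(w)<q^2$.*

For example, if $\Lambda\asymp p$ and $n=e^{o(p)}$, the best ESS is bounded in probability even with the large tolerance $\delta=\Lambda/2$.

The identifiability theorem of Guan et al. asks for more than decorrelation. It uses the set $\mathcal W_\perp$ of positive functions $w$ such that $wP$ is a product probability measure. Evaluated on a growing sample, such a function has $\mathrm{ESS}/n\to1/\mathbb E_P[w^2]$.

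**Proposition 2 (Mutual Independence).** *For every $K\succ0$,*

$$\min_{w\in\mathcal W_\perp}\mathbb E_P[w^2]=e^{\Lambda_2}:=\min_{\Delta\text{ diagonal},\ 2\Delta\succ K}\ \frac{\det\Delta}{\sqrt{\det K\,\det(2\Delta-K)}} .$$

*Under Assumption 1, $\Lambda_2\ge\Lambda+cV$, where $c>0$ depends only on $k_0$.*

Above the threshold, Theorem 1 retains a fraction of order $e^{-\Lambda}/\sqrt V$ of the sample. Every member of $\mathcal W_\perp$ retains a limiting fraction of at most $e^{-\Lambda-cV}$.

### 3.3 Linear Causal Models

Consider a DAG with $X_c=\sum_{i\in\mathrm{Pa}(c)}\beta_{ci}X_i+\epsilon_c$ and independent noises $\epsilon_c\sim N(0,\sigma_c^2)$. Let $\mathrm{snr}_i=\sigma_i^2\sum_{c\in\mathrm{Ch}(i)}\beta_{ci}^2/\sigma_c^2$. Let $\rho_{it}$ be the partial correlation of $X_i$ and the target $X_t$ given all other variables.

**Proposition 3 (Cost in a Linear Model).** *For the non-target variables,*

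$$e^{2\Lambda}=\prod_{\text{all nodes }i}(1+\mathrm{snr}_i)\prod_{i\in\mathrm{MB}(X_t)}(1-\rho_{it}^2).$$

Thus nodes arbitrarily far from the target multiply the cost. A node's factor grows as the noise of its children shrinks relative to its own.

As an example, take the chain $X_1\to\dots\to X_{p+1}$ with unit noise, a common coefficient $0<|\beta|<1$, and target $X_{p+1}$. The MB is a single variable, Assumption 1 holds, and

$$n_\star\sim\frac{\sqrt{2\pi}\,|\beta|}{2e}\,p^{5/2}(1+\beta^2)^{(p-3)/2}.$$

For $\beta=1/2$ and $p=20,50,100$, this is about $3\times10^3$, $8\times10^5$ and $10^9$. These are values of the asymptotic formula, not simulation results.

## 4 Discussion

The number of MB identifications in DCD is controlled by local graph structure. The ESS available for its first identification, over all variables, is controlled by the dependence in the whole graph. Better optimization cannot remove this cost, since Theorem 1 already optimizes over all weights. The results therefore favor designs that decouple few variables at a time. Appendix B states what remains open.

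## Appendix A: Omitted Proofs

We use four published facts. In the first two, $\xi$ is a Poisson process with finite diffuse intensity $\mu$, and $\partial_x\Gamma=\Gamma(\xi\cup\{x\})-\Gamma(\xi)$.

**(F1) Mecke formula** (Last and Penrose, 2017). For nonnegative or integrable $f$,
$$\mathbb E\sum_{x\in\xi}f(\xi,x)=\mathbb E\int f(\xi\cup\{x\},x)\,\mu(dx).$$

**(F2) Poincaré and modified log-Sobolev inequalities** (Wu, 2000). We have $\mathrm{Var}\,\Gamma\le\mathbb E\int(\partial_x\Gamma)^2d\mu$ and
$$\mathrm{Ent}(e^\Gamma)\le\mathbb E\Big[e^\Gamma\int\big(\partial_x\Gamma\, e^{\partial_x\Gamma}-e^{\partial_x\Gamma}+1\big)\,d\mu\Big].$$

**(F3) Hypercontractivity** (Janson, 1997). A polynomial $f$ of degree at most $q$ in Gaussian variables satisfies $\Pr(|f|>r\|f\|_2)\le C_q\exp(-c_qr^{2/q})$.

**(F4) Reverse Hölder inequality** (Chen et al., 2015). If $Y\sim N(0,T)$ and $T\succeq\frac12\mathrm{diag}(T)$, then $\mathbb E\prod_i f_i(Y_i)^2\ge\prod_i(\mathbb E f_i(Y_i))^2$ for all measurable $f_i\ge0$.

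We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The abbreviation "whp" means with probability tending to one. Constants $c,C$ may depend on fixed parameters but never on $p$. Assumption 1 is in force in Sections A.1–A.3.

### A.1 A Reference Problem

Let $Q=N(0,I_p)$ and $\Theta=K-I$. Let $\Phi(x)$ list the monomials $x_ix_j$ for $i<j$ and the monomials $x_i$. They are centered and orthonormal under $Q$. Identify a coefficient vector $a$ with a pair $(A,h)$, where $A$ is symmetric with zero diagonal and

$$a\cdot\Phi(x)=\tfrac12x^\top Ax+h\cdot x .$$

Then $|a|^2=\frac12\|A\|_F^2+|h|^2$. We also use the norm $\|a\|_*=\|A\|+|h|\le2|a|$.

Put $\theta=(\Theta,0)$, so that $|\theta|^2=V$. Let $E=\theta^\perp$, let $D=\dim E\sim p^2/2$, and let $\varphi(x)$ be the projection of $\Phi(x)$ onto $E$. Gradients and Hessians in $a$ are taken within $E$.

Fix $s>0$ and a polynomial $z_0(x)=\frac12x^\top\Theta x+h_0\cdot x+\kappa_0$ with $|h_0|+|\kappa_0|\le C$. For $a\in E$, define

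$$z_a=z_0+a\cdot\varphi,\qquad \nu=\sqrt{2\pi V}\,e^{-z_0}Q,\qquad \mathcal L_\xi(a)=\frac1D\sum_{x\in\xi}z_a(x)_+^2,$$

where $\xi$ is a Poisson process with intensity $sD\nu$. Sections A.1 and A.2 determine $\inf_a\mathcal L_\xi(a)$. All statements are uniform in $z_0$.

Let $\psi(a)=\log\mathbb E_Qe^{a\cdot\varphi}$ and $\mathcal A_L=\{a\in E:\psi(a)\le L\}$. When $\psi(a)<\infty$, let $Q_a=e^{a\cdot\varphi-\psi(a)}Q$ and $H_a=\nabla^2\psi(a)$.

**Lemma A.1 (Geometry of the Penalty).** *The set $\mathcal A_L$ is compact and convex, and its $c$-neighborhood lies in $\mathcal A_{L+1}$. For $a,a'\in\mathcal A_L$,*

$$|a|+|\nabla\psi(a)|\le C,\quad cI\preceq H_a\preceq CI,\quad \|H_a-I\|_F^2\le Cp,\quad \|H_a-H_{a'}\|\le C\|a-a'\|_* .$$

*Proof.* The value $\psi(a)$ is finite exactly when $A\prec I$. In that case $Q_a=N(\mu,\Sigma)$ with $\Sigma=(I-A)^{-1}$ and $\mu=\Sigma h$. The eigenvalues $\alpha_i$ of $A$ sum to zero, so

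$$\psi(a)=\tfrac12\sum_i\big(-\alpha_i-\log(1-\alpha_i)\big)+\tfrac12h^\top\Sigma h .$$

Every term is nonnegative. Hence $\mathcal A_L$ is compact, and on it $cI\preceq\Sigma\preceq CI$ and $|a|+|\mu|+\|\Sigma-I\|_F\le C$. These bounds persist on a $c$-neighborhood.

For $b=(B,k)\in E$,

$$b^\top H_ab=\mathrm{Var}_{Q_a}(b\cdot\varphi)=\tfrac12\mathrm{tr}(B\Sigma B\Sigma)+(B\mu+k)^\top\Sigma(B\mu+k).$$

This gives the two-sided bound and the Lipschitz bound. Since $\nabla\psi(0)=0$, it also bounds the gradient, which gives the neighborhood claim. Finally, $H_a-I$ is a compression of $\Sigma\otimes\Sigma-I\otimes I$ plus a bounded operator of rank at most $2p$. Both have Frobenius norm $O(\sqrt p)$. ∎

**Lemma A.2 (Tails).** *For $a\in\mathcal A_L$, $b\in E$ and any operator $M$ on $E$ with $\|M\|\le C$,*

$$Q_a\big(|b\cdot\varphi|>r|b|\big)\le Ce^{-cr},\qquad Q_a\big(|\varphi^\top M\varphi-\mathrm{tr}M|>p^{7/4}\big)\le Ce^{-cp^{1/8}} .$$

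*Proof.* The first bound follows from Lemma A.1 and (F3). The mean of $\varphi^\top M\varphi$ is

$$\mathrm{tr}(MH_a)+\nabla\psi(a)^\top M\nabla\psi(a)=\mathrm{tr}M+O(p^{3/2}).$$

Its gradient in $x$ has norm at most $C(1+|x|)^3$. The Gaussian Poincaré inequality therefore bounds its variance by $Cp^3$. Apply (F3) with $q=4$. ∎

**Lemma A.3 (Local Law).** *Uniformly over $a\in\mathcal A_L$, the image of $\nu$ under $z_a$ has density at most $Ce^{-z}$. For $a=0$, this holds with no restriction on $h_0$ and $\kappa_0$.*

*Moreover, fix an integer $j\ge0$ and a function $f\ge0$ with $\int f(z)e^{-z}dz<\infty$. Uniformly over $a\in\mathcal A_L$ and bounded $b\in E$,*

$$\int f(z_a)\,(b\cdot\varphi)^j\,d\nu=e^{\psi(a)}\,\mathbb E_{Q_a}\big[(b\cdot\varphi)^j\big]\int f(z)e^{-z}dz+o(1). \tag{1}$$

*Proof.* Let $a'=a+\rho b$ with $|\rho|\le c$, so that $a'\in\mathcal A_{L+1}$. Then

$$e^{\rho b\cdot\varphi}\,\nu=\sqrt{2\pi V}\,e^{\psi(a')-z_a}\,Q_{a'} . \tag{2}$$

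Let $\Sigma=(I-A')^{-1}$. Under $Q_{a'}$ we can write

$$z_a=\mathbb Ez_a+\sum_i\big[\tfrac12\alpha_i(g_i^2-1)+\beta_ig_i\big],$$

where the $g_i$ are independent standard normals and $\sum\beta_i^2\le C$. The $\alpha_i$ are the eigenvalues of $\Sigma^{1/2}(\Theta+A)\Sigma^{1/2}$. This matrix differs from $\Theta$ by $O(1)$ in Frobenius norm. Thus $\max|\alpha_i|\le C$ and $\frac12\sum\alpha_i^2\sim V$.

Next, $\Sigma=I+A'+A'\Sigma A'$ and $\mathrm{tr}(\Theta+A)=\mathrm{tr}(\Theta A')=0$. Hence $\mathbb Ez_a=\frac12\mathrm{tr}((\Theta+A)\Sigma)+O(1)=O(1)$.

It follows that the characteristic function of $z_a/\sqrt V$ tends to $e^{-\omega^2/2}$. For large $p$, whatever the $\beta_i$ and the mean, its modulus is at most

$$\prod_i(1+\omega^2\alpha_i^2/V)^{-1/4}\le(1+\omega^2/8)^{-2}.$$

Here we used concavity of the logarithm, $\alpha_i^2/V\le1/8$, and $\sum\alpha_i^2/V\ge1$. By Fourier inversion, $\sqrt{2\pi V}$ times the density of $z_a$ is bounded and tends to $1$ locally uniformly.

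With (2), this proves the density bounds and gives

$$\int f(z_a)e^{\rho b\cdot\varphi}d\nu-e^{\psi(a+\rho b)}\int f(z)e^{-z}dz\to0 .$$

The left side is analytic and uniformly bounded for complex $|\rho|<c$. By Vitali's theorem its derivatives at $0$ tend to zero, which is (1). The argument applies to every sequence $(a,b)$, so the convergence is uniform. ∎

### A.2 The Value of the Reference Problem

Fix $\lambda>0$. Let $a=a(\xi)$ be the unique minimizer of $F_\xi=\psi+\mathcal L_\xi/(2\lambda)$. For $x_k\in\xi$ with $k\ge1$, write $z_k=z_a(x_k)$ and $\varphi_k=\varphi(x_k)$. Stationarity reads

$$\nabla\psi(a)=-\frac1{\lambda D}\sum_{k:z_k>0}z_k\varphi_k . \tag{3}$$

Define

$$G_\eta=\Big(I+\frac1{\lambda D}\sum_{k:z_k>\eta}\varphi_k\varphi_k^\top\Big)^{-1},\qquad \tau=\frac{\mathrm{tr}\,G_0}{D}.$$

Let $\Omega$ be the event that $\mathcal L_\xi(0)\le3s$ and $|\varphi_k|\le C_1p$ for all $k$. By (1) and Chebyshev's inequality, $\mathcal L_\xi(0)\to2s$. The measure $\nu$ is a Gaussian law with bounded mean and covariance, multiplied by a total mass of at most $e^{Cp}$. Since $|\varphi|\le1+|x|^2$, we have $\nu(|\varphi|>C_1p)\le e^{-p}$ for a large $C_1$. Thus $\Omega$ holds whp. It is preserved by deleting points, and on it $a\in\mathcal A_L$ with $L=3s/(2\lambda)$.

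Now add a point $x$, and write $z=z_a(x)$ and $\varphi=\varphi(x)$. A superscript $+$ marks quantities computed from $\xi^+=\xi\cup\{x\}$. In particular, $z^+=z_{a^+}(x)$.

If $z\le0$ or $z^+\le0$, stationarity gives $a^+=a$. Otherwise, for $\xi^+\in\Omega$,

$$|a^+-a|\le Cz^+/p,\qquad z^+\le z\le Cz^+ . \tag{4}$$

The first bound follows from strong convexity and $\nabla F_\xi(a^+)=-z^+\varphi/(\lambda D)$, and it implies the last bound. The middle bound follows by comparing the two minimization problems.

By (F1), (4) and Lemma A.3, for $0<\eta\le1$,

$$\mathbb E\big[1_\Omega\,\#\{k:|z_k|\le\eta\}\big]\le C\eta D,\qquad \mathbb E\Big[1_\Omega\sum_ke^{-2|z_k|}\Big]\le CD. \tag{5}$$

Let $\mathbb M$ be the measure $\Pr(d\xi)\,\nu(dx)$ restricted to $\{\xi\in\Omega,\ z>0\}$. Its $\xi$-marginal is at most $C\Pr$, and $z$ has exponential tails under it. By (2), $\nu\le C\sqrt p\,Q_a$ on $\{z>0\}$. Lemma A.2 therefore applies under $\mathbb M$ to vectors and operators depending only on $\xi$, at the cost of a factor $C\sqrt p$. The estimates used for $\Omega$, with the density bound for $z_0$, also give $\mathbb M(\xi^+\notin\Omega)\to0$.

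**Lemma A.4 (Adding One Observation).** *Let $\chi:\mathcal A_L\to E$ be bounded, with a bounded and Lipschitz Jacobian $J$. Suppose either that $J=I$, in which case put $j=1$, or that $J$ has nuclear norm $O(p)$, in which case put $j=0$. Up to errors tending to zero in $\mathbb M$-measure,*

$$\tau^+=\tau,\qquad \frac{\varphi^\top G_0^+\varphi}{\lambda D}=\frac{\tau}{\lambda+\tau},\qquad z^+=\frac{\lambda z}{\lambda+\tau},\qquad \chi(a^+)\cdot\varphi=\chi(a)\cdot\varphi-\frac{j\tau z}{\lambda+\tau}.$$

*Proof.* We discard sets of vanishing $\mathbb M$-measure throughout. Thus we may assume $\xi^+\in\Omega$ and $z\le\log p$. Put $\eta=p^{-1/2}$ and

$$\delta=-\frac{z\,G_\eta\varphi}{\lambda D+\varphi^\top G_\eta\varphi},\qquad\text{so that}\qquad |\delta|\le\frac{C\log p}{p}.$$

*The step $\delta$ barely moves the old residuals.* We claim that

$$|\varphi_k\cdot\delta|\le p^{-0.9}(1+|z_k|)\quad\text{for all }k. \tag{6}$$

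Apply Lemma A.2 with $b=G_\eta\varphi_k$, for which $|b|\le C_1p$. The $k$-th inequality fails with $Q_a$-probability at most $C\exp(-p^{0.05}(1+|z_k|))$. The second estimate in (5) now proves (6) by a union bound.

*The step is nearly optimal.* Let $\ell(t)=t_+^2/2$ and $B(t,t')=\ell(t+t')-\ell(t)-\ell'(t)t'$. Then $0\le B(t,t')\le t'^2/2$. By (3), the function $U(d)=F_{\xi^+}(a+d)-F_\xi(a)$ equals

$$\psi(a+d)-\psi(a)-\nabla\psi(a)\cdot d+\frac1{\lambda D}\Big[\ell(z+\varphi\cdot d)+\sum_kB(z_k,\varphi_k\cdot d)\Big].$$

Define $\tilde U\le U$ by keeping only the indices $k$ with $z_k>\eta$. By (6), residuals with $|z_k|>\eta$ keep their signs at $d=\delta$. By (5), there are at most $Dp^{-0.45}$ other residuals. Hence $U(\delta)-\tilde U(\delta)\le Cp^{-9/4}$.

The definition of $\delta$ gives

$$\nabla\tilde U(\delta)=\nabla\psi(a+\delta)-\nabla\psi(a)-\delta=(H_a-I)\delta+O(|\delta|^2).$$

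Lemmas A.1 and A.2 give $|(H_a-I)G_\eta\varphi|^2\le Cp^{7/4}$. Therefore $|\nabla\tilde U(\delta)|\le Cp^{-9/8}\log p$. Also $\tilde U(a^+-a)\le U(a^+-a)\le U(\delta)$. Both $a^+$ and $a+\delta$ lie in $\mathcal A_{L+1}$, so strong convexity of $\tilde U$ yields

$$|a^+-a-\delta|\le p^{-1.1}. \tag{7}$$

*The resolvent is stable.* Put $\eta'=p^{-0.05}$. By (6) and (7), residuals with $|z_k|\ge\eta'$ keep their signs at $a^+$. Let $G'$ be $G_0^+$ with the term of $x$ omitted from the sum. Then $G'$, $G_0$ and $G_\eta$ all lie between $G_{-\eta'}$ and $G_{\eta'}$.

These two matrices depend only on $\xi$. Their difference has norm at most $1$ and, by (5), rank $o(D)$. Thus $\tau^+=\tau+o(1)$, and by Lemma A.2 both $\varphi^\top G'\varphi/D$ and $\varphi^\top G_\eta\varphi/D$ equal $\tau+o(1)$. The Sherman–Morrison formula gives the second claim.

Finally, Taylor's formula, (7) and Lemma A.2 give

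$$(\chi(a^+)-\chi(a))\cdot\varphi=\varphi^\top J\delta+o(1)=-\frac{z}{\lambda+\tau}\,\frac{\mathrm{tr}(JG_\eta)}D+o(1).$$

This is the fourth claim. The third is the case $\chi(a)=a$. ∎

**Lemma A.5 (Limit Equations).** *Put $y=\psi(a)$, $\sigma=se^y$ and $\mathcal L=\mathcal L_\xi(a)$. Then $\|a\|_*\to0$ in probability. Up to errors tending to zero in probability,*

$$1-\tau=\frac{\sigma\tau}{\lambda+\tau},\qquad \mathcal L=\frac{2\sigma\lambda^2}{(\lambda+\tau)^2},\qquad y=\frac{\sigma\tau^2}{(\lambda+\tau)^2}. \tag{8}$$

*Proof.* Let $\chi$ be as in Lemma A.4, and put $\rho=\chi(a)\cdot\nabla\psi(a)$. Each quantity $R$ in the table equals $D^{-1}\sum_{k:z_k>0}f(\xi,x_k)$. The first row uses $\mathrm{tr}(G_0G_0^{-1})=D$, and the third uses (3).

| $R$ | $f(\xi,x_k)$ | $\bar f(\xi,x)$ | $\bar R$ |
|---|---|---|---|
| $1-\tau$ | $\frac{\varphi_k^\top G_0\varphi_k}{\lambda D}$ | $\frac{\tau}{\lambda+\tau}$ | $\frac{\sigma\tau}{\lambda+\tau}$ |
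| $\mathcal L$ | $z_k^2$ | $\frac{\lambda^2z^2}{(\lambda+\tau)^2}$ | $\frac{2\sigma\lambda^2}{(\lambda+\tau)^2}$ |
| $\rho$ | $-\frac{z_k\,\chi(a)\cdot\varphi_k}{\lambda}$ | $-\frac{z\,\chi(a)\cdot\varphi}{\lambda+\tau}+\frac{j\tau z^2}{(\lambda+\tau)^2}$ | $-\frac{\sigma\rho}{\lambda+\tau}+\frac{2j\sigma\tau}{(\lambda+\tau)^2}$ |

By Lemma A.4, $f(\xi^+,x)-\bar f(\xi,x)\to0$ in $\mathbb M$-measure. By (4), both $1_{\{\xi^+\in\Omega\}}f(\xi^+,x)$ and $\bar f$ are bounded in absolute value by $C(1+z^2+z|\chi(a)\cdot\varphi|)$. By (1), this bound has bounded $L^2(\mathbb M)$ norm, and $s\int_{z>0}\bar f\,d\nu=\bar R+o(1)$ uniformly on $\Omega$.

The functional $Z=(R-\bar R)1_\Omega$ is bounded. Moreover, $Z^+-Z\to0$ in $\mathbb M$-measure. Indeed, $a$ changes by $o(1)$ by (4), $\tau$ changes by $o(1)$ by Lemma A.4, and $\min F_\xi=y+\mathcal L/(2\lambda)$ changes by at most $z^2/(2\lambda D)$. Now (F1) gives

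$$\mathbb E[ZR]=s\int Z^+f(\xi^+,x)\,d\mathbb M=s\int Z\bar f\,d\mathbb M+o(1)=\mathbb E[Z\bar R]+o(1).$$

Hence $\mathbb EZ^2\to0$. This proves the first two equations in (8), together with

$$\rho\Big(1+\frac{\sigma}{\lambda+\tau}\Big)=\frac{2j\sigma\tau}{(\lambda+\tau)^2}+o_P(1). \tag{9}$$

*The minimizer has small operator norm.* For $b=(B,k)\in E$, let $S(b)=\frac14\mathrm{tr}B^4+\frac12|k|^2$. This function is convex. Its Hessian in a direction $(B',k')$ is at most $3\,\mathrm{tr}(B^2B'^2)+|k'|^2$. Summing over the monomial basis shows that the Hessian has trace $O(p)$ when $b$ is bounded.

We may therefore take $\chi(a)=\nabla S(\nabla\psi(a))$, with $j=0$. For $b=\nabla\psi(a)$, equation (9) gives $\mathrm{tr}B^4+|k|^2=\rho\to0$. Thus $\|b\|_*\to0$, and $\psi(b)$ is bounded whp. Since $H_0=I$, Lemma A.1 gives

$$\nabla\psi(b)=b+o_P(1)=\nabla\psi(a)+o_P(1).$$

Strong convexity implies $|a-b|\to0$. Hence $\|a\|_*\to0$, and Lemma A.1 gives $a\cdot\nabla\psi(a)=2y+o_P(1)$.

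Now take $\chi(a)=a$ in (9) and multiply by $\tau$. The first equation of (8) says that $\tau(1+\sigma/(\lambda+\tau))=1+o_P(1)$. The third equation follows. ∎

Let $y_s>0$ solve $y_se^{y_s}=1/s$, and define

$$g(s)=\frac{2(1-y_s)_+^2}{y_s}.$$

Thus $g(s)=0$ exactly when $s\le1/e$.

**Lemma A.6 (Reference Value).** *We have $\inf_{a\in E}\mathcal L_\xi(a)\to g(s)$ in probability. Moreover, for each $\varepsilon>0$, whp some $a\in\mathcal A_2$ satisfies $\|a\|_*\le\varepsilon$ and $\mathcal L_\xi(a)\le g(s)+\varepsilon$.*

*Proof.* On $\Omega$ the triple $(y,\tau,\mathcal L)$ is bounded, so it approaches the set of exact nonnegative solutions of (8). Every such solution satisfies

$$\sqrt{\mathcal L/2}=\sqrt\sigma-\sqrt y,\qquad \tau=1-\sqrt{\sigma y},\qquad \tau\sqrt{\mathcal L/2}=\lambda\sqrt y .$$

In particular $y\le\sigma$ and $\sigma y\le1$, so $y\le1$. As $\lambda\to0$, every limit point of solutions has $\tau\mathcal L=0$. There are two cases.

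- If $s>1/e$, then $se^y>y$, so $\mathcal L>0$ and $\tau=0$. This gives $y=y_s$ and $\mathcal L=g(s)$.
- If $s\le1/e$, then $\tau=0$ forces $y=\sigma=1$. Hence $\mathcal L=0=g(s)$ whether or not $\tau$ vanishes.

Consequently, for every sufficiently small fixed $\lambda$, whp $a\in\mathcal A_2$ and $|\mathcal L_\xi(a)-g(s)|\le\varepsilon$. With Lemma A.5, this proves the second assertion.

It remains to remove the penalty. By (3), $|\nabla\mathcal L_\xi(a)|\le C\lambda$ with an absolute constant $C$ when $a\in\mathcal A_2$. Convexity gives, whp,

$$\mathcal L_\xi(b)\ge g(s)-\varepsilon-C\lambda(1+|b|)\quad\text{for all }b\in E. \tag{10}$$

We exclude large $b$ by the small-ball method of Koltchinskii and Mendelson (2015). Fix a large $T$, and consider the $N$ points of $\xi$ with $z_0\in[-T-1,-T]$. By (1), $N\ge se^TD$ whp. Given $N$, these points are independent.

For a unit vector $b\in E$, equation (1) shows that $b\cdot\varphi$ at such a point has mean $o(1)$ and second moment $1+o(1)$. Its fourth moment is bounded by an absolute constant. Hölder's inequality then gives $\mathbb E(b\cdot\varphi)_+\ge2c_1$ for an absolute $c_1>0$. Symmetrization and contraction give

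$$\mathbb E\sup_{|b|\le1}\Big|\frac1N\sum_k(b\cdot\varphi_k)_+-\mathbb E(b\cdot\varphi)_+\Big|\le4\sqrt{2D/N}.$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-C(se^T)^{-1/2}-o(1)$,

$$\mathcal L_\xi(b)\ge s\,(c_1|b|-T-1)_+^2\quad\text{for all }b\in E.$$

The right side exceeds $g(s)$ outside a ball whose radius depends only on $s$ and $T$. Inside that ball, use (10) with small $\lambda$. Since $T$ and $\varepsilon$ are arbitrary, the first assertion follows. ∎

### A.3 Proof of Theorem 1

We need one concentration estimate.

**Lemma A.7 (Upper Tail).** *Let $\xi$ be a Poisson process with finite diffuse intensity $\mu$ on a compact set. Let $\mathcal Z$ be a compact family of continuous functions, each bounded above by $B$. Suppose the image of $\mu$ under each member has density at most $CDe^{-z}$. Then $\Gamma=\min_{z\in\mathcal Z}\sum_{x\in\xi}z(x)_+^2$ satisfies*

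$$\mathrm{Var}\,\Gamma\le CD,\qquad \Pr(\Gamma\ge\mathbb E\Gamma+t)\le\exp\Big(-\frac t{2B}+\frac{CD}{B^2}\Big).$$

*Proof.* If $z$ is a minimizer for $\xi$, then $0\le\partial_x\Gamma\le z(x)_+^2$. The variance bound follows from (F2).

For $0<\beta\le1/(2B)$, the integrand in the log-Sobolev inequality for $\beta\Gamma$ is at most $\beta^2z_+^4e^{z/2}$. Hence $\mathrm{Ent}(e^{\beta\Gamma})\le CD\beta^2\,\mathbb Ee^{\beta\Gamma}$. Herbst's argument gives $\log\mathbb Ee^{\beta(\Gamma-\mathbb E\Gamma)}\le CD\beta^2$. Take $\beta=1/(2B)$ and apply Markov's inequality. ∎

***Reduction.*** The optimal ESS is nondecreasing as observations are added, and the claimed limit is continuous for $r\ne1$. It therefore suffices to treat a Poisson sample with intensity

$$\mu=\gamma D\sqrt{2\pi V}\,e^\Lambda P,\qquad \gamma=r/e .$$

We will show that $\mathrm{ESS}^*/D$ converges to

$$\mathcal E=\inf_{\kappa>0}\frac{g(\gamma e^\kappa)}{\kappa^2}.$$

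If $\gamma<1/e$, then $\mathcal E=0$. If $\gamma>1/e$, the ratio diverges as $\kappa\to0$ and as $\kappa\to\infty$. Put $y=y_{\gamma e^\kappa}\in(0,1)$, so that $\kappa=-y-\log(\gamma y)$. The logarithmic derivative of the ratio with respect to $y$ is

$$\frac{1+y}{y}\Big(\frac2\kappa-\frac1{1-y}\Big).$$

At the minimum, therefore, $\kappa=2(1-y)$. This is the equation $e^{y-1}=ry$, and it gives $\mathcal E=1/(2y)$. Since $D\sim p^2/2$, the limit agrees with the theorem.

For $v\in\mathbb R^p$, define

$$u^v(x)=\tfrac12x^\top\Theta x+v\cdot x-\tfrac12|v|^2=\tfrac12x^\top Kx-\tfrac12|x-v|^2 . \tag{11}$$

Then $e^\Lambda P=e^{-u^v}N(v,I)$. For bounded $v$ and fixed $\kappa$, the sample translated by $-v$ is thus an instance of the reference problem, with

$$z_0(x)=\kappa+u^v(v+x),\qquad s=\gamma e^\kappa . \tag{12}$$

***Lower bound.*** Assume $\gamma>1/e$. Let $b$ minimize $\sum_k(1+b\cdot\Phi(x_k))_+^2$. A minimizer exists because the value is a squared distance to a polyhedral cone.

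Put $\tilde w_k=(1+b\cdot\Phi(x_k))_+$. Stationarity gives $\sum_k\tilde w_k\Phi(x_k)=0$, and hence $\sum\tilde w_k^2=\sum\tilde w_k$. If the minimum is positive, the normalized weights have mean zero and diagonal covariance, and their ESS equals that minimum.

Write $b=\beta\theta+a$ with $a\in E$. Let $f_p(\beta)$ be the infimum of the objective over $a$, divided by $D$. This is a convex function on $\mathbb R$. For $\beta>0$, Lemma A.6 with $v=0$ and $\kappa=1/\beta$ gives

$$f_p(\beta)\to\beta^2g(\gamma e^{1/\beta}).$$

By convexity, the convergence is uniform in probability on compact subsets of $(0,\infty)$. The limit diverges at both ends of this interval. Convexity then gives $\min_{\mathbb R}f_p\to\mathcal E$. This proves the lower bound and the last assertion of the theorem.

***Upper bound.*** Let $w$ be decorrelating, with mean $m$. Every quadratic polynomial $f$ without terms $x_i^2$ satisfies $\sum_kw_kf(x_k)=f(m)$. When $f(m)>0$, the Cauchy–Schwarz inequality gives

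$$\mathrm{ESS}(w)\le\frac{\sum_kf(x_k)_+^2}{f(m)^2}. \tag{13}$$

For a large $C_2$, whp all observations lie in

$$\mathcal X=\{x:\ |x|^2\le C_2p,\ u^0(x)\le\sqrt p\},$$

by Gaussian tails and Lemma A.3. We restrict the process to $\mathcal X$, so that $|m|^2\le C_2p$. Fix $\kappa>0$ and $0<\varepsilon<\min(\kappa,1)$.

*Large means.* Take a $1$-net of the ball of radius $\sqrt{C_2p}$, of size at most $e^{Cp\log p}$. For $v$ in the net, $u^v\le C(1+|v|)\sqrt p$ on $\mathcal X$. Apply Lemma A.7 to the single function $u^v$, using the unrestricted density bound of Lemma A.3. It gives

$$\sum_ku^v(x_k)_+^2\le CD(1+|v|)$$

except with probability $e^{-cp^{3/2}}$. Whp this holds on the whole net.

Choose $v$ with $|v-m|\le1$. By (11), $u^v(m)\ge(k_0|m|^2-1)/2$. Hence (13) gives $\mathrm{ESS}(w)\le\varepsilon D$ whenever $|m|>R$, for a constant $R=R(\varepsilon)$.

*Bounded means.* Take an $\varepsilon$-net $\mathcal N$ of the ball of radius $R$, of size at most $e^{C_3p}$. Let $C_4$ bound $\|A\|_F$ on $\mathcal A_2$. For $0<\zeta\le1/2$, let $\mathcal F_\zeta$ consist of the polynomials $\frac12x^\top Ax+h\cdot x+c$ with

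$$(A,h)\in E,\qquad \|A\|_F\le C_4,\qquad \|A\|+|h|+|c|\le\zeta .$$

Translating the argument by a vector of length at most $R$ leaves $A$ unchanged. It multiplies $\|A\|+|h|+|c|$ by at most a constant depending on $R$. For $v\in\mathcal N$, set

$$\Gamma_v=\min_{f\in\mathcal F_\zeta}\sum_k\big(\kappa+u^v(x_k)+f(x_k)\big)_+^2 .$$

By (12) and Lemma A.6, $\Pr\big(\Gamma_v\le(g(\gamma e^\kappa)+\varepsilon)D\big)\to1$ uniformly in $v$.

By Lemma A.3 and the definition of $\mathcal X$, Lemma A.7 applies to $\Gamma_v$ with $B=C_2\zeta p$ for large $p$. Its variance bound shows that $\mathbb E\Gamma_v\le(g(\gamma e^\kappa)+2\varepsilon)D$. Its tail bound then gives

$$\Pr\big(\Gamma_v>(g(\gamma e^\kappa)+3\varepsilon)D\big)\le\exp\Big(-\frac{\varepsilon D}{2C_2\zeta p}+O(1)\Big).$$

The constant $C_3$ does not depend on $\zeta$. Choose $\zeta$ so small that this probability is at most $e^{-(C_3+1)p}$, and that $|f|\le\varepsilon/2$ on the ball of radius $R$ for all $f\in\mathcal F_\zeta$. Whp the bound on $\Gamma_v$ then holds for every $v\in\mathcal N$.

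If $|m|\le R$, choose $v\in\mathcal N$ with $|v-m|\le\varepsilon$. By (11), $\kappa+u^v(m)+f(m)\ge\kappa-\varepsilon$ for all $f\in\mathcal F_\zeta$. Now (13) gives

$$\frac{\mathrm{ESS}(w)}D\le\frac{g(\gamma e^\kappa)+3\varepsilon}{(\kappa-\varepsilon)^2}.$$

The two cases cover all decorrelating weights. Let $\varepsilon\to0$ and optimize over $\kappa$. ∎

### A.4 Proofs of the Propositions

*Proof of Proposition 1.* Let $u(x)=\frac12x^\top\Theta x$. The function

$$f(w)=\sum_kw_ku(x_k)+\tfrac12|m_w|^2=\sum_{i<j}K_{ij}(\mathrm{Cov}_w)_{ij}+\tfrac12m_w^\top Km_w$$

is convex in $w$, and it is at least $-\delta$ for the weights in question.

If $\mathrm{ESS}(w)\ge q^2$, then $\max_kw_k\le1/q$. Such a $w$ is a convex combination of uniform weights $w_J$ on $q$-element sets $J$. Hence $f(w_J)\ge-\delta$ for some $J$.

For a fixed $J$, apply an orthogonal transformation across its $q$ observations whose last output is $\sqrt q\,m_{w_J}$. This gives independent $Y_1,\dots,Y_q\sim P$ with

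$$qf(w_J)=\sum_{i<q}u(Y_i)+\tfrac12Y_q^\top KY_q .$$

Put $\beta=1-1/q$. Since $\mathbb E_Pe^u=e^{-\Lambda}$, Jensen's inequality gives $\mathbb E_Pe^{\beta u}\le e^{-\beta\Lambda}$. Also $\mathbb Ee^{\beta Y_q^\top KY_q/2}=q^{p/2}$. Markov's inequality and a union bound show that the failure probability is at most

$$\frac{n^q}{q!}\exp\big(q\delta-(q-2)\Lambda\big)\,q^{p/2}\le\frac1{q!}.\qquad∎$$

*Proof of Proposition 2.* Let $\pi_K$ and $\pi_\Delta$ be the centered Gaussian densities with precisions $K$ and $\Delta$. The ratio in the statement equals $\int\pi_\Delta^2/\pi_K$. It diverges at the boundary of its domain and, by Hadamard's inequality, at infinity. A minimizer $\Delta$ therefore exists.

Stationarity says that $T=(2\Delta-K)^{-1}$ has diagonal $\Delta^{-1}$. Since $K\succ0$, it follows that $T\succeq\frac12\mathrm{diag}(T)$.

Let $Y\sim N(0,T)$. Its marginals agree with those of $\pi_\Delta$. Any product density can thus be written as $\pi_\Delta(x)\prod_if_i(x_i)$ with $\mathbb Ef_i(Y_i)=1$. By (F4), its weight satisfies

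$$\mathbb E_P[w^2]=e^{\Lambda_2}\,\mathbb E\prod_if_i(Y_i)^2\ge e^{\Lambda_2},$$

with equality when all $f_i\equiv1$.

For the gap, let $1-\alpha_i\in(0,2)$ be the eigenvalues of $\Delta^{-1/2}K\Delta^{-1/2}$. Then

$$\Lambda_2=-\tfrac12\sum_i\log(1-\alpha_i^2)=\mathrm{KL}(\pi_\Delta\|\pi_K)+\tfrac12\sum_i\big(\alpha_i-\log(1+\alpha_i)\big)\ge\Lambda+\tfrac18\sum_i\alpha_i^2 .$$

Let $N$ count the indices with $\Delta_{ii}>2$. Each row of $\Theta$ has squared norm at most $\|\Theta\|^2$, so

$$\sum_i\alpha_i^2=\sum_i\Big(1-\frac1{\Delta_{ii}}\Big)^2+\sum_{i\ne j}\frac{K_{ij}^2}{\Delta_{ii}\Delta_{jj}}\ge\frac N4+\frac{(V-N\|\Theta\|^2)_+}{2}\ge cV.\qquad∎$$

*Proof of Proposition 3.* The precision matrix $\bar K$ of all variables satisfies $\det\bar K=\prod_i\sigma_i^{-2}$ and $\bar K_{ii}=\sigma_i^{-2}(1+\mathrm{snr}_i)$.

Before normalization, the non-target precision is the Schur complement of $\bar K_{tt}$. Its determinant is $\det\bar K/\bar K_{tt}$, and its diagonal entries are $\bar K_{ii}(1-\rho_{it}^2)$. The quantity $e^{2\Lambda}$ is the product of these entries divided by the determinant. Finally, $\rho_{it}=0$ outside the MB. ∎

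## Appendix B: Limitations and Future Directions

**Nonlinear kernels.** DCD minimizes HSIC with a radial basis function kernel and stops early. Theorem 1 concerns the zeros of the linear-kernel loss. Proposition 1 applies to weights from any procedure, provided their residual covariances meet its tolerance. We have not determined the optimal ESS at a given tolerance for the nonlinear loss.

**Model and spectrum.** The exact curve uses Gaussianity and Assumption 1. Large hubs and nearly deterministic mechanisms can violate the spectral bound. Propositions 1 and 3 and the formula in Proposition 2 still hold in those Gaussian models.

**The critical window.** Theorem 1 is asymptotic and excludes $r=1$. The width of the jump and the size of the finite-dimensional corrections remain open.

**Recovery of the graph.** Our bounds concern the weights. They are not lower bounds for causal discovery, and a procedure may recover the MB while leaving most correlations in place.
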